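\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,bm}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\bm{\beta}^t}
\newcommand{\bo}{\bm{\beta}^{\circ}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\bth}{\bm{\theta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\large \bf The composition of regression models of \\[0.1in] maximum likelihood of every size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} When the dimension and the parameter vector are fixed, models of maximum likelihood at least as large as the true model are known to contain all active variables asymptotically, and the constrained minimum criterion is known to be consistent. We extend these results to models of every size and to arbitrary parameter vectors. For linear models with $p<n$ variables, we show that no model of maximum likelihood admits an inactive variable while omitting a strong one, whatever the parameter vector, if and only if the inverse correlation matrix of the predictors is strictly diagonally dominant. The same condition decides whether the criterion can exclude inactive variables without a lower bound on the signals. Our bounds hold in finite samples and have the best possible leading constants. We also treat generalized linear models of fixed dimension. For Gaussian predictors, we determine exactly when the small models of maximum likelihood contain only active variables, which answers a question of Tsao (2024).

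\section{Introduction}

A model of maximum likelihood, or best subset, is a model whose likelihood is the highest among models of its size. AIC, BIC and the constrained minimum criterion (CMC) all choose among such models, so their accuracy is limited by what these models contain. Tsao (2024) proved two theorems on this subject for a fixed number $p$ of variables and a fixed parameter vector with $p^*$ active variables. With probability tending to one, every model of maximum likelihood of size $p^*$ or more contains all active variables, and CMC, which takes the smallest such model in a likelihood ratio confidence region, selects the true model. Tsao suggested that the models of size below $p^*$ may contain only active variables, and left this open. The two theorems also do not cover a large $p$, or coefficients too small to be detected. The latter matters because pointwise consistency can be a poor guide to finite sample behaviour (Leeb and P\"otscher, 2005).

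Work on best subsets in high dimensions has relied on margins that involve the unknown parameter vector. Xiong (2014) and Guo, Zhu and Fan (2020) studied models larger than the true one, and Roy, Tewari and Zhu (2023) studied models of the true size. Zhu and Wu (2021), whose work is the closest to ours, studied smaller models. We ask instead for a condition on the design alone that settles the composition of all these models for all parameter vectors. The answer is that the regression of each standardized predictor on the others must have coefficients of $\ell_1$ norm less than one. This condition is familiar from other methods. It is the exact recovery condition for greedy selection (Tropp, 2004; Soussen et al., 2013) imposed on every support, and thus a uniform version of the irrepresentable condition for the lasso (Zhao and Yu, 2006). Duan et al.\ (2011) showed it to be equivalent to the positive cone condition of Efron et al.\ (2004). We show that it also governs exhaustive likelihood maximization, and we find the exact worst-case cost of the noise.

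Section 2 describes the models and the design condition. Section 3 gives the composition of the models of maximum likelihood and its consequences for CMC, first for linear models and then for generalized linear models. Section 4 discusses the case of $p\gg n$ and what remains open.

\section{Model assumptions}

Our finite sample results concern the linear model
\beq
\by=\beta_0\mathbf{1}+\bX\bt+\bm{\varepsilon},\qquad \bm{\varepsilon}\sim N(\mathbf{0},\sigma^2\mathbf{I}), \label{model}
\eeq
where $\bt\in\mathbb{R}^p$ is arbitrary and $n>p$. The columns of $\bX$ are centred and have unit length, and the correlation matrix $G=\bX^T\bX$ has an inverse $\Omega$. Models of maximum likelihood do not depend on $\sigma$, and we choose the unit of $\by$ so that $\sigma=1$. The intercept belongs to every model and is maximized out. With $\hb\sim N(\bt,\Omega)$ denoting the maximum likelihood estimator (MLE) for the full model, the likelihood ratio statistic is
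\beq
\lambda(\bb)=(\bb-\hb)^TG(\bb-\hb). \label{lr}
\eeq
We call $\mu_i=|\beta^t_i|/\Omega_{ii}$ the strength of variable $i$. Here $\Omega_{ii}\geq 1$ is its variance inflation factor. The design enters our results through
\beq
\rho_j=\sum_{i\neq j}\frac{|\Omega_{ij}|}{\Omega_{jj}} \quad\mbox{and}\quad \rho=\rho(G)=\max_j\rho_j. \label{rho}
\eeq
The numbers $-\Omega_{ij}/\Omega_{jj}$ are the coefficients in the regression of predictor $j$ on the others, and $\rho<1$ means that $\Omega$ is strictly diagonally dominant. Strong correlations are compatible with $\rho<1$. For example, if $G_{ij}=r^{|i-j|}$ with $|r|<1$, then $\rho\leq 2|r|/(1+r^2)<1$ for all $p$.

We also use a version of (\ref{rho}) restricted to $m$ regressors,
\[
\rho^{(m)}(G)=\max\{\|G_{UU}^{-1}G_{Uj}\|_1: |U|\leq m,\ j\notin U\},
\]
which we set to zero for $m\leq 0$. If $\rho<1$, then $\rho^{(m)}\leq\rho$ for all $m$. Indeed, for $\bv$ supported on $U$ and $j\notin U$, the equation $(\Omega G\bv)_j=0$ gives $|(G\bv)_j|\leq\rho\|G\bv\|_\infty$. The norm $\|G\bv\|_\infty$ is therefore attained on $U$, and $(G\bv)_U$ can be any vector of signs.

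For generalized linear models we keep $p$ fixed and let $n\rightarrow\infty$. Parameter vectors then include the intercept, and the predictors are not rescaled with $n$. To allow for weak variables, we let $\bt$ depend on $n$ and converge to a limit $\bo$. We assume the following about the log-likelihood $\ell$.
\begin{itemize}
\item[(B1)] $\ell$ is concave and twice continuously differentiable on $\mathbb{R}^{p+1}$.
\item[(B2)] $\nabla\ell(\bt)=O_p(\sqrt{n})$.
\item[(B3)] There is a positive definite $J$ such that, for every sequence $r_n\rightarrow0$, the supremum of $\|n^{-1}\nabla^2\ell(\bb)+J\|$ over $\|\bb-\bo\|_2\leq r_n$ is $o_p(1)$.
\end{itemize}
These are standard conditions. They hold for linear, logistic and Poisson regression along every convergent sequence $\bt$ if the predictors are bounded and the average information at $\bo$ has a positive definite limit. By the uniform law of large numbers, they also hold if the predictor vectors are independent draws from a nonsingular normal distribution.

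Write $\lambda(\bb)=2\{\ell(\hb)-\ell(\bb)\}$. A Taylor expansion near $\bo$ and concavity along rays give $\hb-\bt=O_p(n^{-1/2})$. They also show that a random sequence $\bb$ has $\lambda(\bb)=o_p(n)$ if and only if $\bb\stackrel{p}{\longrightarrow}\bo$, in which case
\beq
\lambda(\bb)=\{1+o_p(1)\}\,n(\bb-\hb)^TJ(\bb-\hb). \label{quad}
\eeq

\section{Main results}

We identify a model with a subset of $\{1,\dots,p\}$. The true model $M^t$ consists of the $p^*$ variables with $\beta_i^t\neq0$. For a model $T$, let $\lambda(T)$ be the value of $\lambda$ at the MLE for $T$. A model of maximum likelihood $M_k^*$ minimizes $\lambda(T)$ subject to $|T|=k$, with ties broken arbitrarily. We write $\bb^{(j)}$ for the vector $\bb$ with its $j$th element set to zero, and $\be_i$ for the $i$th unit vector.

Sections 3.1 and 3.2 are about model (\ref{model}). Let $\bh(\bb)=G(\hb-\bb)=\bX^T(\by-\bX\bb)$ be the score, and let $u_i=\hat\beta_i/\Omega_{ii}$. Since $G_{ii}=1$ and $\Omega\bh(\bb)=\hb-\bb$, we have for all $\bb$ and $i$
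\begin{gather}
\min_t\lambda(\bb+t\be_i)=\lambda(\bb)-h_i(\bb)^2, \label{line}\\
|u_i-b_i/\Omega_{ii}-h_i(\bb)|\leq\rho_i\|\bh(\bb)\|_\infty. \label{row}
\end{gather}

\subsection{Models of maximum likelihood}

We compare a model of maximum likelihood with the models obtained by exchanging one of its variables. This avoids a union bound over models. The first statement below is the coordinatewise optimality condition of Beck and Eldar (2013). All lemmas are proved in the Appendix.

\begin{lemma}\label{lem1}
Let $\lambda$ be given by (\ref{lr}) for an arbitrary vector $\hb$. Let $T$ be a model of maximum likelihood with MLE $\bb$, and let $j\in T$. Then
\beq
h_j(\bb^{(j)})=b_j \quad\mbox{and}\quad \|\bh(\bb^{(j)})\|_\infty=|b_j|. \label{swap}
\eeq
Moreover, for every $i\notin T$ and every model $S$,
\begin{gather}
(1-\rho_j)|b_j|\leq|u_j|,\qquad |u_i|\leq(1+\rho_i)|b_j|, \label{order}\\
\lambda(T\setminus\{j\})\leq\lambda(S)+(1+\rho)\,b_j^2\sum_{l\in S}\Omega_{ll}. \label{drop}
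\end{gather}
\end{lemma}

Fix $\delta\in(0,1)$ and put $z=\sqrt{2\log(2p/\delta)}$. Let $\bb^t$ be the MLE for $M^t$. The score $\bh(\bb^t)$ vanishes on $M^t$, and its other elements are centred normal variables with variances at most one. A standard normal $Z$ satisfies $P(|Z|>z)\leq e^{-z^2/2}$, so the event
\[
{\cal E}=\big\{|\hat\beta_i-\beta_i^t|\leq z\sqrt{\Omega_{ii}}\ \mbox{ and }\ |h_i(\bb^t)|\leq z\ \mbox{ for all } i\big\}
\]
has probability at least $1-\delta$. On ${\cal E}$, each $|u_i|$ is within $z$ of $\mu_i$.

Suppose that ${\cal E}$ occurs, and let $T$ be a model of maximum likelihood with MLE $\bb$. First let $|T|\geq p^*$ and $T\neq M^t$, so that $N=T\setminus M^t$ is not empty. Let $\kappa$ be the smallest eigenvalue of $G$. Expanding the inequality $\lambda(\bb)\leq\lambda(\bb^t)$ around $\bb^t$ gives
\[
\kappa\|\bb_N\|_2^2\leq(\bb-\bb^t)^TG(\bb-\bb^t)\leq 2\bh(\bb^t)^T(\bb-\bb^t)\leq 2z\|\bb_N\|_1.
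\]
Hence $|b_j|\leq 2z/\kappa$ for some $j\in N$, and (\ref{order}) gives $\mu_i\leq z+2z(1+\rho_i)/\kappa$ for all $i\notin T$.

Next let $\rho<1$, and let $T$ have any size and contain an inactive variable $j$. Then $|u_j|\leq z$, and the first part of (\ref{order}) gives
\beq
|b_j|\leq z/(1-\rho). \label{small}
\eeq
By the second part, $\mu_i\leq z+(1+\rho)z/(1-\rho)=2z/(1-\rho)$ for all $i\notin T$. We have proved the following theorem.

\begin{thm}\label{thm1}
For every $\bt$ in model (\ref{model}), the following hold simultaneously for all $k$ with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For any design, if $k\geq p^*$, then $M_k^*$ contains every variable $i$ with $\mu_i>z\{1+2(1+\rho_i)/\kappa\}$.
\item[(ii)] If $\rho<1$, then either $M_k^*$ contains only active variables, or it contains every variable $i$ with $\mu_i>2z/(1-\rho)$.
\end{itemize}
In particular, if $\rho<1$ and all active variables have strength above $2z/(1-\rho)$, then on the same event
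\beq
M_k^*\subset M^t \mbox{ for all } k\leq p^*,\qquad M_k^*\supset M^t \mbox{ for all } k\geq p^*. \label{nest}
\eeq
\end{thm}

Neither the condition nor the constant in (ii) can be improved. Suppose that $\rho_j\geq1$. Following the worst-case construction of Tropp (2004), define $\bth$ by $\theta_j=0$ and $(G\bth)_i=-\mbox{sign}(\Omega_{ij})$ for $i\neq j$. The equation $(\Omega G\bth)_j=0$ shows that
\beq
(G\bth)_j=\rho_j\geq1,\qquad |(G\bth)_i|\in\{0,1\}\ \mbox{ for } i\neq j. \label{theta}
\eeq
Since $|G_{ij}|<1$ for $i\neq j$, the vector $\bth$ has at least two non-zero elements. Take $\bt=t\bth$ with $t>0$. Then $\bX^T\by=tG\bth+\bm{\xi}$ with $\bm{\xi}\sim N(\mathbf{0},G)$, and $M_1^*$ corresponds to the largest element of $\bX^T\by$ in absolute value. Thus $M_1^*=\{j\}$ whenever $\xi_j>\max_{i\neq j}|\xi_i|$. This event has a probability $\pi_G>0$ that does not depend on $t$. If $\rho_j>1$, then $P(M_1^*=\{j\})\rightarrow1$ as $t\rightarrow\infty$. The next lemma deals with the constant.

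\begin{lemma}\label{lem2}
Let $r\in[0,1)$ and $\epsilon>0$. There is a sequence of models (\ref{model}) with $\rho=r$ and $p\rightarrow\infty$ in which, with probability tending to one, some model of maximum likelihood contains an inactive variable and omits a variable of strength at least $(2-\epsilon)\sqrt{2\log p}/(1-r)$.
\end{lemma}

Together, the two constructions give the converse of Theorem \ref{thm1}(ii).

\begin{thm}\label{thm2}
(i) For every design with $\rho\geq1$, there are parameter vectors with $p^*\geq2$ and all active variables arbitrarily strong for which $M_1^*$ is an inactive variable with probability at least $\pi_G>0$. If $\rho>1$, this probability can be made arbitrarily close to one. (ii) For no value of $\rho\in[0,1)$ can the constant $2/(1-\rho)$ in Theorem \ref{thm1}(ii) be replaced by a smaller one.
\end{thm}

A small example of (i) is $G_{12}=0$, $G_{13}=G_{23}=0.6$ and $\bt=t(1,1,0)^T$, where the inactive third variable is the best single predictor.

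\subsection{Constrained minimum criterion with weak variables}

For a cutoff $c>0$, the CMC selection $\hat M(c)$ is the smallest $M_k^*$ with $\lambda(M_k^*)\leq c$. In Tsao (2024), $c=\chi^2_{1-\alpha_n,p+1}$. No criterion can find active variables that are arbitrarily weak. What can be asked for every $\bt$ is that the selection contain all strong variables and no inactive ones. This reduces to selection consistency when all active variables are strong.

Let $\rho<1$ and define
\beq
c_0=\chi^2_{1-\delta,p}+\frac{1+\rho}{(1-\rho)^2}\,z^2\sum_{i\in M^t}\Omega_{ii}. \label{c0}
\eeq
A computable upper bound is obtained by replacing the sum with the trace of $\Omega$. Since $\lambda(M^t)\sim\chi^2_{p-p^*}$, with probability at least $1-2\delta$ both ${\cal E}$ and $\lambda(M^t)\leq\chi^2_{1-\delta,p}$ hold. Suppose that they do and that $c\geq c_0$. If $\hat M(c)$ contained an inactive variable $j$, then (\ref{drop}) and (\ref{small}) would give $\lambda(\hat M(c)\setminus\{j\})\leq c$, contrary to the minimality of $\hat M(c)$. Also, any model that omits variable $i$ has $\lambda\geq\hat\beta_i^2/\Omega_{ii}\geq u_i^2$. Hence $\hat M(c)$ omits no variable with $\mu_i>\sqrt c+z$.

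The strength $\sqrt{c}$ is large when $p$ is large, but it can be reduced by changing the confidence region. By (\ref{line}), $h_i(\bb)^2$ is the likelihood ratio statistic for testing $\bb$ against changes in its $i$th element. These $p$ tests define the region
\[
{\cal D}=\{\bb:\|\bh(\bb)\|_\infty\leq z/(1-\rho)\},
\]
which has confidence level at least $1-\delta$. Constraints of this form are used by Cand\`es and Tao (2007) and Mazumder and Radchenko (2017). Let $\tilde M$ be the smallest $M_k^*$ whose MLE, denoted by $\tilde{\bb}$, lies in ${\cal D}$. If $k\geq1$, then the MLE for $M_{k-1}^*$ is outside ${\cal D}$. By (\ref{line}), every $j\in\tilde M$ then satisfies
\[
\tilde b_j^2=\lambda(\tilde{\bb}^{(j)})-\lambda(\tilde{\bb})\geq\lambda(M_{k-1}^*)-\lambda(M_k^*)>z^2/(1-\rho)^2.
\]
On ${\cal E}$, this and (\ref{small}) show that $j$ is active. Further, (\ref{row}) gives $|\tilde b_i-\beta_i^t|/\Omega_{ii}\leq z+(1+\rho)z/(1-\rho)=2z/(1-\rho)$ for all $i$.

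Now suppose that $\rho_j\geq1$. Take $\bth$ from (\ref{theta}), and let $Q=\bth^TG\bth$, which is at least $\rho_j^2$ by the Cauchy--Schwarz inequality. Let $\bt=t\bth$ with $t^2=c/(Q-\rho_j^2/2)$. As $c\rightarrow\infty$, we have $\lambda(\emptyset)/t^2\rightarrow Q$ and $\lambda(\{j\})/t^2\rightarrow Q-\rho_j^2$ in probability. Hence $\hat M(c)=M_1^*$ with probability tending to one, and the argument for Theorem \ref{thm2}(i) applies. Finally, the constant in (\ref{c0}) is also exact.

\begin{lemma}\label{lem3}
Let $r\in[0,1)$ and $\epsilon>0$, and fix $\delta$. There is a sequence of models (\ref{model}) with $\rho=r$ and $p\rightarrow\infty$, and there are non-random cutoffs $c\geq(1-\epsilon)c_0$, such that $P\{\hat M(c)\subset M^t\}\rightarrow0$.
\end{lemma}

We collect these findings in our third theorem.

\begin{thm}\label{thm3}
Consider model (\ref{model}).
\begin{itemize}
\item[(i)] If $\rho<1$, then for every $\bt$, with probability at least $1-2\delta$,
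\[
\{i:\mu_i>\sqrt c+z\}\subset\hat M(c)\subset M^t\quad\mbox{for all } c\geq c_0.
\]
For no value of $\rho\in[0,1)$ can $c_0$ be reduced by a constant factor.
\item[(ii)] If $\rho<1$, then for every $\bt$, with probability at least $1-\delta$,
\[
\Big\{i:\mu_i>\frac{2z}{1-\rho}\Big\}\subset\tilde M\subset M^t
\quad\mbox{and}\quad
\max_i\frac{|\tilde b_i-\beta_i^t|}{\Omega_{ii}}\leq\frac{2z}{1-\rho}.
\]
\item[(iii)] For any fixed design, $\sup_{\bt}P\{\hat M(c)\not\subset M^t\}\rightarrow0$ as $c\rightarrow\infty$ if and only if $\rho<1$. If $\rho>1$, the limit is one.
\end{itemize}
\end{thm}

If $\sigma$ is estimated by maximum likelihood, CMC with cutoff $c$ selects $\hat M(\hat c)$, where $\hat c=(e^{c/n}-1)\mbox{RSS}/\sigma^2$ and RSS is the residual sum of squares of the full model. Part (i) holds for all cutoffs at once, so it applies whenever $\hat c\geq c_0$.

\subsection{Generalized linear models}

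Assume (B1)--(B3). Let $A$ be the set of variables with non-zero elements in $\bo$, and let $W$ be the set of remaining variables. We call the active variables in $W$ weak, and suppose there are at most $w$ of them. A fixed parameter vector corresponds to $w=0$. Let $R$ be the efficient information matrix for $W$, that is, the Schur complement in $J$ of the block for $A$ and the intercept. We scale the variables in $W$ so that $R$ has unit diagonal, and set $\rho(R)=\rho^{(m)}(R)=0$ if $|W|\leq1$.

\begin{lemma}\label{lem4}
Suppose that $\rho^{(m)}(R)<1$. Let $T=M_k^*$ with $k\geq|A|$, and let $\bb$ be its MLE. On the event that $T$ contains an inactive variable and $|(T\cup M^t)\cap W|\leq m+1$, we have $\bb-\bt=O_p(n^{-1/2})$.
\end{lemma}

If $\rho(R)<1$, the lemma applies with $m=p$. Such a model then cannot omit a variable with $\sqrt n|\beta_i^t|\rightarrow\infty$.

Let $c_n\rightarrow\infty$ with $c_n=o(n)$, and let $\bb$ be the MLE for $T=\hat M(c_n)$. By (\ref{quad}), $\bb-\bt=O_p(\sqrt{c_n/n})$ and $\lambda(\bt)=O_p(1)$. With probability tending to one, therefore, $|T|\leq p^*$ and $T$ contains every variable with $n(\beta_i^t)^2/c_n\rightarrow\infty$, including those in $A$. Suppose that $T$ contains an inactive variable $j$. There are two cases.

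Case I: $|T|=p^*$. Then $\lambda(\bb)\leq\lambda(\bt)$, so $\bb-\bt=O_p(n^{-1/2})$ by (\ref{quad}).

Case II: $|T|<p^*$. Then $|T\cap W|\leq w-1$. If $\rho^{(2w-2)}(R)<1$, Lemma \ref{lem4} again gives $\bb-\bt=O_p(n^{-1/2})$.

In both cases $\bb^{(j)}-\bt=O_p(n^{-1/2})$, so $\lambda(\bb^{(j)})=O_p(1)$. The minimality of $T$ requires $\lambda(\bb^{(j)})>c_n$. Thus the probability that $T$ contains an inactive variable tends to zero.

Conversely, let $\rho^{(w)}(R)>1$ be attained at $U$ and $j$. Define $\bth$, supported on $U$, by $(R\bth)_U=\mbox{sign}(R_{UU}^{-1}R_{Uj})$. Then $a=\|R\bth\|_\infty$ exceeds one and is attained only outside $U$, and $Q=\bth^TR\bth\geq a^2$. Let $\bt=\bo+t_n\bth$ with $nt_n^2=c_n/(Q-a^2/2)$. By (\ref{quad}), for $i\in W$,
\[
\frac{\lambda(A)}{nt_n^2}\stackrel{p}{\longrightarrow}Q,\qquad
\frac{\lambda(A\cup\{i\})}{nt_n^2}\stackrel{p}{\longrightarrow}Q-(R\bth)_i^2.
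\]
Hence, with probability tending to one, CMC selects $A$ together with one variable outside $U$. This establishes the next theorem.

\begin{thm}\label{thm4}
Assume that (B1)--(B3) hold along every sequence $\bt\rightarrow\bo$, and let $c_n\rightarrow\infty$ with $c_n=o(n)$. For sequences with at most $w$ weak variables, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\rho(R)<1$, then each $M_k^*$ with $k\geq|A|$ contains either only active variables or every variable with $\sqrt n|\beta_i^t|\rightarrow\infty$.
\item[(ii)] If $\rho^{(2w-2)}(R)<1$, and in particular if $w\leq1$ or $\rho(R)<1$, then $\hat M(c_n)$ contains no inactive variable and every variable with $n(\beta_i^t)^2/c_n\rightarrow\infty$.
\item[(iii)] If $\rho^{(w)}(R)>1$, then along some such sequence $\hat M(c_n)$ contains an inactive variable.
\end{itemize}
\end{thm}

Part (ii) with $w=0$ is the selection consistency in Tsao (2024). One weak variable is harmless under any design, and two can already cause a false selection.

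Models of size below $|A|$ are far from the truth, and (\ref{quad}) does not describe them. For Gaussian predictors they can be handled through the proportionality property of Brillinger (1982) and Li and Duan (1989).

\begin{lemma}\label{lem5}
Consider linear, logistic or Poisson regression with a fixed parameter vector and independent $N(\mathbf{0},\Sigma)$ predictor vectors, where $\Sigma$ is a nonsingular correlation matrix. Let $\bm{\gamma}$ be the vector of true slopes, and let $q(T)$ be the minimum of $(\bb-\bm{\gamma})^T\Sigma(\bb-\bm{\gamma})$ over $\bb$ supported on $T$. (i) With probability tending to one, each $M_k^*$ minimizes $q$ among models of size $k$. (ii) If $\bm{\gamma}$ is the vector $\bth$ in (\ref{theta}) for $G=\Sigma$, then $\liminf_n P(M_1^*=\{j\})>0$.
\end{lemma}

Suppose that $\rho(\Sigma)<1$, and apply Lemma \ref{lem1} with $G=\Sigma$ and $\hb=\bm{\gamma}$. If a minimizer $T$ of $q$ contains an inactive variable $j$, then (\ref{order}) gives $b_j=0$ and then $\gamma_i=0$ for all $i\notin T$. So $T$ is either a subset of $M^t$ or a strict superset, which is (\ref{nest}). If $\rho(\Sigma)\geq1$, then (\ref{nest}) fails by Lemma \ref{lem5}(ii).

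In these models $R$ is the conditional correlation matrix of the variables in $W$ given those in $A$, because their residuals are independent of the linear predictor at $\bo$. Lemma 2 of Soussen et al.\ (2013) states that a value $\rho_j<1$ does not increase when other predictors are partialled out and the residuals are standardized. Thus $\rho(\Sigma)<1$ implies $\rho(R)<1$ at every $\bo$. Applying Theorem \ref{thm4}(ii) along convergent subsequences gives the last statement below.

\begin{thm}\label{thm5}
For the models in Lemma \ref{lem5}, the probability of (\ref{nest}) tends to one for every fixed parameter vector if and only if $\rho(\Sigma)<1$. In that case, if $c_n\rightarrow\infty$ and $c_n=o(n)$, then $P\{\hat M(c_n)\subset M^t\}\rightarrow1$ uniformly over compact sets of parameter vectors.
\end{thm}

\subsection{Comparison with margin conditions}

For fixed $p$ and a nonsingular limiting design, a fixed non-zero coefficient has strength of order $\sqrt n$. Theorem \ref{thm1}(i) therefore contains the first theorem of Tsao (2024) for linear models. In high dimensions, Theorem 2.3 of Guo, Zhu and Fan (2020) gives $M_k^*\supset M^t$ under a margin condition. For $p^*\leq k<p$, their condition forces each active $|\beta_i^t|$ to be at least of order $\sqrt{(k-p^*+1)\log p}$ in our units, as is seen from the models that omit only variable $i$. Covering all sizes in this way takes signals of order $\sqrt{(p-p^*)\log p}$. When $\rho$ and $1/\kappa$ are bounded, Theorem \ref{thm1}(i) covers all sizes at the order $\sqrt{\log p}$, and it allows other active variables to be weak.

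For $k\leq p^*$, Zhu and Wu (2021) proved that $M_k^*\subset M^t$ with high probability when $p^*=O(\log p)$ and, in the absence of noise, models of active variables beat their competitors by a sufficient margin. That margin is a function of $\bt$, and their result can apply to particular parameter vectors when $\rho\geq1$. Theorems \ref{thm1} and \ref{thm2} identify the designs for which the conclusion holds for all sufficiently strong signals, with no restriction on $p^*$ and with the exact constant. At $\rho=0$, the threshold $2\sqrt{2\log p}$ agrees with the worst case over $p^*$ of the exact recovery threshold in the Gaussian sequence model (Butucea et al., 2018). The worst-case cost of correlation is thus the factor $1/(1-\rho)$.

\section{Concluding remarks}

The index $\rho$ can be computed before any response is observed. When it is below one, the models of maximum likelihood are ordered as one would hope, and CMC with a large cutoff protects against inactive variables for every parameter vector. When it is above one, raising the confidence level does not give this protection. The failure comes from restricting attention to models of maximum likelihood, since simultaneous tests in the full model control false selections under any design.

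The exchange argument also works when $p\gg n$ in model (\ref{model}). Consider models of at most $k$ variables, put $m=p^*+k-1$, and suppose that any $m+1$ columns of $\bX$ are linearly independent and $r=\rho^{(m)}(G)<1$. The proof of (\ref{swap}) uses only residual sums of squares and remains valid. With probability at least $1-\delta$, $\|\bX^T\bm{\varepsilon}\|_\infty\leq z$. If a model of maximum likelihood contains an inactive variable $j$, then $\bv=\bt-\bb^{(j)}$ is supported on a set $U$ of at most $m$ variables with $j\notin U$, and $G\bv=\bh(\bb^{(j)})-\bX^T\bm{\varepsilon}$. Hence $|b_j|-z\leq r(|b_j|+z)$, and so $\|G\bv\|_\infty\leq 2z/(1-r)$. Inverting $G_{UU}$ shows that every omitted variable has $|\beta_i^t|\leq4\nu z/(1-r)$, where $\nu$ is the largest variance inflation factor in models of at most $m$ variables.

Two questions remain open. When the number $w$ of weak variables is restricted, the conditions in Theorem \ref{thm4}(ii) and (iii) involve the orders $2w-2$ and $w$. These agree for $w=2$, and we do not know whether order $w$ suffices in general. Also, our results for generalized linear models are for fixed $p$, and we have not obtained the analogue of the sharp constants for them.

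\section{Appendix: proofs of lemmas}

\noindent{\bf Proof of Lemma \ref{lem1}.} Since $h_j(\bb)=0$, we have $h_j(\bb^{(j)})=b_j$ and $\lambda(\bb^{(j)})=\lambda(\bb)+b_j^2$. Each vector $\bb^{(j)}+t\be_i$ has at most $|T|$ non-zero elements. So (\ref{line}) gives $\lambda(\bb^{(j)})-h_i(\bb^{(j)})^2\geq\lambda(\bb)$, which proves (\ref{swap}). The vector $\bb^{(j)}$ vanishes at $j$ and outside $T$. Applying (\ref{row}) to it at these coordinates gives (\ref{order}).

Let $T'=T\setminus\{j\}$, and let $\bh'$ be the score at the MLE for $T'$. By the same reasoning, $\lambda(T')-(h_i')^2\geq\lambda(T)\geq\lambda(T')-b_j^2$, so $\|\bh'\|_\infty\leq|b_j|$. Put $V=T'\cup S$. The matrix $\Omega_{VV}-G_{VV}^{-1}$ is positive semidefinite and $\bh'$ vanishes on $T'$. Hence
\[
\lambda(T')-\lambda(V)=(\bh'_V)^TG_{VV}^{-1}\bh'_V\leq b_j^2\sum_{i,l\in S}|\Omega_{il}|\leq(1+\rho)b_j^2\sum_{l\in S}\Omega_{ll}.
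\]
Since $\lambda(V)\leq\lambda(S)$, (\ref{drop}) follows. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{lem2}.} Every nonsingular correlation matrix is the $G$ of some design with $n>p$. Write $\bg=\bX^T\by\sim N(G\bt,G)$. The gain of a model $U$ is $\lambda(\emptyset)-\lambda(U)=\bg_U^TG_{UU}^{-1}\bg_U$. Fix $\eta\in(0,1/10)$ and an integer $m\geq\eta^{-2}$, and put
\[
L=\sqrt{2\log p},\qquad \tau=\frac{(1-2\eta)L}{1-r+5\eta},\qquad d^2=1-r^2/m.
\]

A star is a block of $m$ orthonormal variables, called leaves, and a centre $o$ having correlation $r/m$ with each leaf. Its smallest eigenvalue is $1-r/\sqrt m\geq1-\eta$. For leaves $l$ and $l'$,
\[
\Omega_{oo}=\frac{1}{d^2},\qquad \Omega_{ol}=-\frac{r}{md^2},\qquad \Omega_{ll'}=1_{\{l=l'\}}+\frac{r^2}{m^2d^2}.
\]
Thus $\rho_o=r$ and $\rho_l\leq2r/(m-1)\leq r$. Also, $g_o=u_o+(r/m)\sum_lg_l$, where $u_o$ has variance $d^2$ and is independent of the $g_l$. The means of $u_o$ and the $g_l$ can be prescribed freely through $\bt$. We use two types of star.

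In type I, the centre is inactive and $Eg_l=(1-2\eta)\tau$. Call the star good if all $g_l$ lie in $[(1-3\eta)\tau,(1-\eta)\tau]$ and $u_o>(1-2\eta)L$. In that case $g_o>(1+2\eta)\tau$.

In type II, $Eg_l=-(1-2\eta)\tau$ and
\[
Eu_o=\mu_o=(1+r-4\eta)\tau+(1-2\eta)L.
\]
Call the star good if all $-g_l$ lie in $[(1-3\eta)\tau,(1-\eta)\tau]$ and $0\leq u_o\leq(1+r-4\eta)\tau$. In that case $|g_o|\leq(1-\eta)\tau$.

A star of either type is good with probability $p^{-(1-2\eta)^2/d^2+o(1)}$, and $d>1-2\eta$. Let $G$ be block diagonal with equal numbers of stars of the two types. The blocks are independent and their number is proportional to $p$. So good stars of both types exist with probability tending to one.

Let $T$ minimize $\lambda(T)+\tau^2|T|$. It is a model of maximum likelihood, and the minimization separates over blocks. In a good star of type I, each leaf in a set of leaves gains less than $\tau^2$, while the centre alone gains more. So $T$ contains the inactive centre. In a good star of type II, a non-empty subset $U$ gains at most $\|\bg_U\|_2^2/(1-\eta)<|U|\tau^2$. So $T$ omits the centre, whose strength satisfies $\mu_o/L\rightarrow2/(1-r)$ as $\eta\rightarrow0$. \hfill$\Box$

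\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{lem3}.} We keep the notation of the last proof. Let $G$ consist of stars of type I with $\eta p+O(1)$ variables in total, and one block $F$ with the remaining $f$ variables. In $F$, all correlations equal $-a$, where $a=r/\{f-1+(f-2)r\}$, and $Eg_i=\tau$. For $i\in F$, $\rho_i=(f-1)a/\{1-(f-2)a\}=r$. The eigenvalues of this block are $1+a$ and, for the constant vector, $1-(f-1)a\rightarrow1/(1+r)$. Hence $Q=(\bt)^TG\bt$ is $O(p\tau^2)$, and
\[
Q\geq\{(1+r)(1-\eta)+o(1)\}p\tau^2,\qquad \mbox{tr}\,\Omega\leq\{1+o(1)\}p/(1-\eta^2).
\]
Put $c=Q-\eta^2p\tau^2$. Since $z/L\rightarrow1$ and $\chi^2_{1-\delta,p}=O(p)$, we have $c\geq(1-\epsilon)c_0$ for small $\eta$ and large $p$.

Let $T=\hat M(c)$ have MLE $\bb$. The statements that follow hold with probability tending to one. Since $\lambda(\emptyset)=Q+o_p(p\tau^2)$, the gain required for $\lambda\leq c$ is $\{\eta^2+o_p(1)\}p\tau^2$. All but $o_p(p)$ variables in $F$ have $g_i\geq(1-\eta/2)\tau$, and any $\lfloor2\eta^2p\rfloor$ of them achieve the required gain. So $|T|\leq2\eta^2p$ and $a|T|\leq3\eta^2$, and the smallest eigenvalue of $G_{TT}$ is at least $1-\eta$.

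We have $\|\bg_T\|_2\leq\tau\sqrt{|T|}+O_p(\sqrt p)$, so the required gain also forces $|T|\geq\eta^2p/2$. It follows that
\[
\|\bb\|_2\leq\|\bg_T\|_2/(1-\eta)\leq(1+2\eta)\tau\sqrt{|T|}.
\]
Thus some $j\in T$ has $|b_j|\leq(1+2\eta)\tau$, and some $i\in F\setminus T$ has
\[
h_i(\bb)\geq g_i-a\|\bb\|_1\geq\{1-\eta/2-3\eta^2(1+2\eta)\}\tau>(1-\eta)\tau.
\]
Take a good star. If $T$ is disjoint from it, then $h_o(\bb^{(j)})=g_o>|b_j|$, contrary to (\ref{swap}). If $T$ meets it in leaves only, then such a leaf $l$ has $|b_l|=g_l\leq(1-\eta)\tau<h_i(\bb)=h_i(\bb^{(l)})$, again contrary to (\ref{swap}). Hence $T$ contains its inactive centre. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{lem4}.} Since $\lambda(\bb)\leq\lambda(\bo)=o_p(n)$, we have $\bb\stackrel{p}{\longrightarrow}\bo$, and we may assume that $A\subset T\cap M^t$. Add to the coordinates for $A$ and the intercept a fixed linear function of the coordinates for $W$, chosen so that $J$ becomes block diagonal with $J_{WW}=R$. This leaves every model containing $A$ unchanged.

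Let $j\in T$ be inactive, and put $\bh=n^{-1}\nabla\ell(\bb^{(j)})$. The gradient at $\bb$ vanishes on $T$ and the intercept. By (B3), the elements of $\bh$ outside $W$ are $o_p(|b_j|)$, and
\[
h_j=\{1+o_p(1)\}b_j,\qquad \ell(\bb)-\ell(\bb^{(j)})=\{1+o_p(1)\}nb_j^2/2.
\]
For $i\in W$ and $t=|b_j|\,\mbox{sign}(h_i)$, the optimality of $T$ gives
\[
\ell(\bb)\geq\ell(\bb^{(j)}+t\be_i)=\ell(\bb^{(j)})+n|b_j||h_i|-\{1+o_p(1)\}nt^2/2.
\]
Hence $\|\bh\|_\infty\leq\{1+o_p(1)\}|b_j|$. This also holds if $b_j=0$, as optimality along each coordinate then gives $\bh=\mathbf{0}$.

Put $\bv=\bt-\bb^{(j)}$. By (B2) and (B3), $\bh=\{J+o_p(1)\}\bv+O_p(n^{-1/2})$, so
\beq
J\bv=\bh+o_p(|b_j|)+O_p(n^{-1/2}). \label{jv}
\eeq
The vector $\bv_W$ is supported on a set $U$ of at most $m$ variables with $j\notin U$. Therefore $(J\bv)_j=R_{jU}R_{UU}^{-1}(J\bv)_U$, and (\ref{jv}) gives $|b_j|\leq\{\rho^{(m)}(R)+o_p(1)\}|b_j|+O_p(n^{-1/2})$. Thus $b_j=O_p(n^{-1/2})$. Using (\ref{jv}) once more, $\bv=O_p(n^{-1/2})$. \hfill$\Box$

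\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{lem5}.} Up to constants, an observation $(\bx,y)$ contributes $y\zeta-\psi(\zeta)$ to the log-likelihood, where $\zeta=b_0+\bx^T\bb$ and $\psi(\zeta)$ is $\zeta^2/2$, $\log(1+e^\zeta)$ or $e^\zeta$. Gaussian integration by parts gives $E(y\bx)=a\Sigma\bm{\gamma}$, where $a=E\psi''(\beta_0+\bx^T\bm{\gamma})>0$. With $v^2=\bb^T\Sigma\bb$ and $Z$ standard normal, the expected contribution is
\[
b_0Ey+a\,\bb^T\Sigma\bm{\gamma}-E\psi(b_0+vZ).
\]
This function is strictly concave and is maximized at the true parameter. It therefore attains its maximum $\Lambda(T)$ on each model $T$. By concavity and the law of large numbers, $n^{-1}$ times the maximized log-likelihood of $T$ converges to $\Lambda(T)$ in probability.

Let $T$ be non-empty and put $s_T=\{\bm{\gamma}^T\Sigma\bm{\gamma}-q(T)\}^{1/2}$. For a given $v$, the largest value of $\bb^T\Sigma\bm{\gamma}$ on $T$ is $vs_T$. Hence
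\[
\Lambda(T)=\max_{b_0,\,v\geq0}\{b_0Ey+avs_T-E\psi(b_0+vZ)\}.
\]
The derivative in $v$ at $v=0$ is $as_T$, so the maximizing $v$ is positive when $s_T>0$. It follows that $\Lambda(T)$ is a strictly increasing function of $s_T$, which proves (i).

For (ii), note that $s_{\{i\}}=|(\Sigma\bth)_i|$. By (\ref{theta}), $\Lambda(\{j\})\geq\Lambda(\{i\})$ for all $i$, and by (i) we need only consider $I=\{i:s_{\{i\}}>0\}$. For $i\in I$, let $\zeta_i$ be the linear predictor attaining $\Lambda(\{i\})$. It has a non-zero slope on $x_i$. The score for this model at $\zeta_i$ is $O_p(\sqrt n)$ and the curvature is of order $n$. So the maximized log-likelihood of $\{i\}$ differs by $O_p(1)$ from the sum of $n$ independent copies of $Y_i=y\zeta_i-\psi(\zeta_i)$. For constants $t_i$ that are not all zero,
\[
\mbox{Var}\Big(\sum_{i\in I}t_iY_i\Big)\geq E\Big\{\mbox{Var}(y\mid\bx)\Big(\sum_{i\in I}t_i\zeta_i\Big)^2\Big\}>0.
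\]
The centred sums, divided by $\sqrt n$, thus have a nonsingular normal limit. Its $j$th element is strictly the largest with positive probability. Since $EY_j\geq EY_i$ for all $i\in I$, (ii) follows. \hfill$\Box$

\vspace{0.3in}

\noindent{\bf\large References}

{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. {\it SIAM J. Optim.} 23.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\it A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\it Ann. Statist.} 46.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35.
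\item Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2011). A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792.
\item Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. {\it Ann. Statist.} 32.
\item Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. {\it Econometric Theory} 21.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Ann. Statist.} 17.
\item Mazumder, R. and Radchenko, P. (2017). The discrete Dantzig selector: estimating sparse linear models via mixed integer linear optimization. {\it IEEE Trans. Inform. Theory} 63.
\item Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.
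\item Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. {\it IEEE Trans. Inform. Theory} 59. arXiv:1111.0522.
\item Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. {\it IEEE Trans. Inform. Theory} 50.
\item Tsao, M. (2024). Sparse maximum likelihood estimation for regression models. arXiv preprint, March 2024.
\item Xiong, S. (2014). Better subset regression. {\it Biometrika} 101.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. {\it J. Mach. Learn. Res.} 7.
\item Zhu, Z. and Wu, S. (2021). On sure early selection of the best subset. arXiv:2107.06939.
\end{list}
}

\end{document}
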